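# A Sharp Threshold for the Random Offerer Mechanism in Bilateral Trade with Few Types

Claude

*Autonomous unpublished manuscript*

## Abstract

The Random Offerer (RO) mechanism for bilateral trade lets a fair coin decide which trader makes a take-it-or-leave-it offer. With independent types, its approximation ratio for the first-best gains from trade is at most $e$ and can exceed $2$. The known hard instances are large. The one that Cai, Gupta, Li and Mehta found by evolutionary search has ratio $2.0749$ and about $20{,}000$ types per trader.

We ask how many types are needed to exceed $2$, and show that the answer is **five**. If either trader has at most four types, RO is a $2$-approximation against every independent, finite-mean distribution of the other. With five types this fails. The guarantee extends to the generalized mechanism in downward-closed matching markets, provided that every edge has an endpoint with at most four types. We also study the least $\gamma_k$ such that, with $k$ seller types, buyer-offering loses at most $\gamma_k$ times the gains of seller-offering. We find it exactly for $k\le5$ and show that $\gamma_k=\ln k-1+o(1)$. Finally, we construct an instance with 8 seller types and 15 buyer types whose ratio exceeds $2.079$.

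## 1 Introduction

A seller with private cost $s$ faces a buyer with an independent private value $b$, and a sale creates gains from trade (GFT) of $b-s$. Myerson and Satterthwaite [MS83] showed that incentive, participation and budget constraints generally rule out the first-best GFT. The Random Offerer (RO) mechanism is the standard simple substitute. Write $\mathrm{FB}$, $\mathrm{SO}$ and $\mathrm{BO}$ for the expected GFT of the first best, of seller-offering and of buyer-offering. The approximation ratio of RO is
$$\rho=\frac{\mathrm{FB}}{\tfrac12(\mathrm{SO}+\mathrm{BO})}.$$

If one trader's type is known, the worst-case ratio is $2$. Private information on both sides can make it larger, but the known examples use many types. Babaioff, Dobzinski and Kupfer [BDK21] prove that their instance on $\{0,\dots,H\}$ has $\rho>2$ for $H>120$. Cai, Gupta, Li and Mehta [CGLM26] reach $2.0749$ with $H=20{,}000$, using a sinusoidally modulated seller found by AlphaEvolve. How much of this fine structure is necessary? In particular, how many types must each trader have before RO can lose more than half of the first best?

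We show that the threshold is exactly **five**. Throughout, types are independent and have finite means. If either trader has at most four types, then $\rho\le\mathbf 2$. The best previous bound for this class was the general bound $e$ of Bei, Wu and Zhou [BWZ26]. On the other hand, five seller types and fourteen buyer types suffice for $\rho>2$.

Behind the threshold is a sharp comparison of the two sub-mechanisms. Let $\gamma_k$ be the least constant such that
$$\mathrm{FB}-\mathrm{BO}\le\gamma_k\,\mathrm{SO}\tag{1}$$
whenever the seller has at most $k$ types. We prove that
$$\gamma_2=0.5671\ldots,\qquad\gamma_3=0.8118\ldots,\qquad\gamma_4=\mathbf{0.9929}\ldots,\qquad\gamma_5=\mathbf{1.1398}\ldots,$$
and that $\gamma_k=\ln k-1+O(k^{-1/2})$. Four types thus fall short of a counterexample by less than one percent.

The same argument applies to downward-closed matching markets, where the Generalized Random Offerer has tight ratio $e$ [BWZ26]. We show that its ratio drops to $2$ when every edge has an endpoint with at most four types.

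Few types also suffice to pass the ratio of [CGLM26]. Six seller types give a ratio above $2.107$, and 23 types in total give a ratio above $2.079$. These instances can be checked by hand. Their types lie on widely separated scales, so we do not claim that they fit in the grid of [CGLM26].

## 2 Related Work

**Efficiency in Bilateral Trade.** The second-best mechanism obtains half of the first-best GFT, and this is tight, both in bilateral trade [LQRW26] and in matching markets [BLWZ26]. The closest study of support size is by Liu, Qin and Wang [LQW26]. For buyers with two types, they find the exact second-best guarantee as a function of the number of seller types. Those bounds concern the optimal mechanism rather than RO.

**Performance of the Random Offerer Mechanism.** RO and its generalization to markets are due to Brüstle, Cai, Wu and Zhao [BCWZ17].

- The upper bound on $\rho$ went from $8.23$ [DMSW22] to $3.15$ [Fei22], $\pi$ [Jo26] and $e$ [BWZ26]. In matching markets it went from $3.15$ [BRTW26] to the tight value $e$ [BWZ26].
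- Ratios above $2$ were first shown in [CGMZ21, BDK21]. The lower bound then rose to $2.0749$ [CGLM26], $2.1727$ [Jo26] and $2.2886$ [SC26].

Our results concern bounded numbers of types and do not change these unrestricted bounds.

**Techniques.** Like the earlier upper bounds, ours counts only the offerer's profit. We express that profit through ironed virtual costs [Mye81], as in [Jo26, BWZ26]. The decomposition of a market into monotone regions, one per edge, follows [BRTW26, BLWZ26, BWZ26]. The new ingredient is an induction over the seller's types.

Our constructions use an idea of Shang and Chen [SC26], who repeatedly replace the seller's lowest atom by a scaled-down distribution facing an equal-revenue tail. Mirror-image equal-revenue distributions appear in [BDK21]. We nest at both ends of the instance, with finite layers that each cost one seller type.

## 3 Problem Formulation

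### 3.1 Bilateral Trade Setting

The cost $s$ and value $b$ are independent real random variables with finite means. A *type* is a point in the support of a trader's distribution. Translating both variables changes nothing, so our finite instances can be made nonnegative. The *reflection* $(s,b)\mapsto(-b,-s)$ exchanges the roles of the traders.

### 3.2 Efficiency Benchmarks

The first best is $\mathrm{FB}=\mathbb E[(b-s)^+]$. RO runs each of the following with probability $1/2$.

1. **Seller-Offering.** The seller posts a price $p(s)$ maximizing $(p-s)\Pr[b\ge p]$. The GFT is $\mathrm{SO}=\mathbb E[(b-s)\mathbf 1\{b\ge p(s)\}]$.
2. **Buyer-Offering.** The buyer posts a price $q(b)$ maximizing $(b-q)\Pr[s\le q]$. The GFT is $\mathrm{BO}=\mathbb E[(b-s)\mathbf 1\{s\le q(b)\}]$.

In each case the GFT is at least the offerer's expected profit. Our upper bounds hold for every choice among optimal offers, and our hard instances have unique optimal offers.

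### 3.3 Matching Markets

We use the model of [BWZ26, Section 2]. Buyers and sellers have independent nonnegative types with finite means and form a finite bipartite graph. The feasible outcomes are a downward-closed family of matchings. The first-best matching $M^*$ maximizes $\sum(b-s)$, with ties broken by a fixed order.

Let $\bar\varphi$ and $\bar\psi$ denote ironed virtual values and costs. They are the slopes of the concave envelope of the revenue curve and of the convex envelope of the procurement-cost curve, both in quantile space. Generalized seller-offering selects a feasible matching maximizing $\sum(\bar\varphi(b)-s)$. Generalized buyer-offering selects one maximizing $\sum(b-\bar\psi(s))$. We again write $\mathrm{SO}$ and $\mathrm{BO}$ for their expected GFT.

Their equal mixture is the *Generalized Random Offerer*. It is dominant-strategy truthful, individually rational and ex-ante weakly budget balanced [BCWZ17]. In bilateral trade it has the allocation of RO.

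We use the standard facts that $\bar\varphi(b)\le b$ and $\bar\psi(s)\ge s$. Since the envelopes bound the curves, we also have
$$\mathbb E[\bar\varphi(b)\mathbf 1\{b\in I\}]\ge p\Pr[b\in I],\qquad \mathbb E[\bar\psi(s)\mathbf 1\{s\in I'\}]\le p\Pr[s\in I']\tag{2}$$
for every upward-closed $I\subseteq[p,\infty)$ and every downward-closed $I'\subseteq(-\infty,p]$.

### 3.4 Approximation Ratio and Objective

Let $\rho_k$ be the supremum of $\rho$ over bilateral instances with $\mathrm{FB}>0$ in which some trader has at most $k$ types. By reflection, that trader can be taken to be the seller. We seek the least $k$ with $\rho_k>2$, and the constants $\gamma_k$ in (1).

The answers involve the sequence
$$v_0=0,\qquad v_{j+1}=v_j+e^{-1-v_j}.$$
For $k\ge2$, define $c_k$ and $\hat c_k$ by
$$c_k-e^{-c_k}=v_{k-2},\qquad \hat c_k=v_{k-1}+e^{-v_{k-1}/2}.\tag{3}$$

## 4 Methodology: One Type at a Time

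### 4.1 The Local Inequality

Consider seller types $s_1<\dots<s_n$ with masses $f_i>0$, and let $F_i=f_1+\dots+f_i$, with $F_0=0$. Let $h$ be the lower convex hull of the origin and the points $(F_i,F_is_i)$. The slope $\psi_i$ of $h$ on $[F_{i-1},F_i]$ is the ironed virtual cost of type $i$.

To cover markets, we let each type face its own demand curve. Let $G_1\ge\dots\ge G_n\ge0$ be nonincreasing functions on $\mathbb R$ that are integrable at $+\infty$. Put
$$R_i=\sup_{p\ge s_i}(p-s_i)G_i(p),$$
so that $\infty>R_1\ge\dots\ge R_n\ge0$. Define
$$W=\sum_if_i\int_{s_i}^\infty G_i,\qquad \Pi_B=\sum_if_i\int_{\psi_i}^\infty G_i,\qquad \Pi_S=\sum_if_iR_i .$$

**Proposition 1.** *Let $k\ge2$ and $n\le k$. Then $W\le\Pi_B+c\,\Pi_S$ holds with $c=\hat c_k$. If $k\le5$, it also holds with $c=c_k$.*

We first remove the ironing.

**Lemma 2.** *It suffices to prove Proposition 1 when every point $(F_i,F_is_i)$ lies on $h$.*

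*Proof.* Suppose that point $i$ lies strictly above $h$. Then $i<n$, and $h$ is affine on $[F_{i-1},F_{i+1}]$. Shift mass between types $i$ and $i+1$, so that $F_i$ becomes a variable $x$ in the closed interval
$$X=\{x\in[F_{i-1},F_{i+1}]:xs_i\ge h(x)\}.$$
On $X$, the hull, its slopes and the $R_j$ do not change. Hence $\Pi_B+c\Pi_S-W$ is affine in $x$, and we can move $x$ to an endpoint of $X$ without increasing it. At that endpoint, one of the following holds.

- Point $i$ lies on $h$.
- $x=F_{i-1}$. Then type $i$ has no mass, and we delete it.
- $x=F_{i+1}$. Then type $i+1$ has no mass, and we delete it. Its point lies strictly above point $i$, hence strictly above $h$.

Each case preserves $h$ and reduces the number of points strictly above it. We repeat until none remain. ∎

### 4.2 The Induction

By Lemma 2, we may assume that $\psi_1=s_1$ and
$$\psi_i=s_i+\frac{F_{i-1}}{f_i}(s_i-s_{i-1})\qquad(i\ge2).$$
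Fix $c>0$ and set
$$L_i=\int_{s_i}^{\psi_i}G_i,\qquad J_i=\sum_{j\le i}f_j(cR_j-L_j).$$
Then $J_n=\Pi_B+c\Pi_S-W$ and $J_1=cF_1R_1$. We track how quickly the coefficient $D$ can fall in a bound of the form $J_i\ge DF_iR_i$.

**Lemma 3.** *Let $2\le i\le n$, and suppose that $J_{i-1}\ge DF_{i-1}R_{i-1}$ with $0<D\le c$.*

*(a) If $D\ge e^{-c}$, then $J_i\ge0$.*

*(b) Let $D'=D-e^{D-c-1}$. If $D'>0$ and*
$$\ln D+c-D'\ge0,\qquad \ln D+\frac D2\Big(\frac c{D'}-1\Big)\ge0,\tag{4}$$
*then $J_i\ge D'F_iR_i$.*

*Proof.* Let $d=F_{i-1}/f_i$ and $\Delta=s_i-s_{i-1}$. At $z=s_i+x\Delta$ with $x>0$, the definitions of $R_{i-1}$ and $R_i$ give
$$G_i(z)\le G_{i-1}(z)\le\frac{R_{i-1}}{(1+x)\Delta},\qquad G_i(z)\le\frac{R_i}{x\Delta}.$$
The integral $L_i$ runs over $0\le x\le d$. For any $\theta\ge0$, use the first bound below $x=de^{-\theta}$ and the second above it. This gives
$$L_i\le R_{i-1}\ln(1+de^{-\theta})+\theta R_i .$$
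Since $F_i=(1+d)f_i$, it follows that for every real $E$,
$$\frac{J_i-EF_iR_i}{f_i}\ge R_{i-1}\big[Dd-\ln(1+de^{-\theta})\big]+R_i\big[c-\theta-E(1+d)\big].\tag{5}$$

For (a), take $E=0$ and $\theta=c$. The second bracket vanishes, and the first is at least $d(D-e^{-c})\ge0$.

For (b), take $E=D'$ and let $d^*=c/D'-1>0$.

*Case 1: $d\le d^*$.* Take $\theta=c-D'(1+d)\ge0$, so that the second bracket vanishes. The first is nonnegative if $e^{Dd}-1\ge de^{-\theta}$. As $e^x-1\ge xe^{x/2}$ for $x\ge0$, it suffices that
$$\ln D+\tfrac12Dd+c-D'(1+d)\ge0.$$
The left side is affine in $d$. Its values at $d=0$ and $d=d^*$ are the two expressions in (4).

*Case 2: $d>d^*$.* Take $\theta=0$. The function $x\mapsto Dx-\ln(1+x)$ is convex and vanishes at $0$. By the calculation in Case 1, it is nonnegative at $d^*$, and hence also at $d$. We may therefore replace $R_{i-1}$ in (5) by $R_i\le R_{i-1}$. With $u=(1+d)e^{D-c-1}$, the two brackets sum to
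$$(D-D')(1+d)-\ln(1+d)+c-D=u-\ln u-1\ge0.\qquad∎$$

*Proof of Proposition 1.* Let $D_i=c-v_{i-1}$. Then $D_1=c$ and $D_{i+1}=D_i-e^{D_i-c-1}$.

Suppose that $c=c_k$ and $k\le5$. By (3), $D_{k-1}=e^{-c}>0$. Condition (4) holds for $(D,D')=(D_i,D_{i+1})$ and $1\le i\le k-2$. There are six such cases in all, and they are evaluated in Appendix A. Lemma 3(b) gives $J_i\ge D_iF_iR_i\ge0$ for $i\le\min\{n,k-1\}$. If $n=k$, Lemma 3(a) then gives $J_k\ge0$.

Now suppose that $c=\hat c_k$. Then $c\ge1$ and $D_k=e^{-v_{k-1}/2}>0$. The concave function $D\mapsto\ln D+(c-D)/2$ vanishes at $D_k$ and equals $\ln c\ge0$ at $c$. It is therefore nonnegative on $[D_k,c]$. When $0<D'<D\le c$, both expressions in (4) are at least $\ln D+(c-D)/2$. So Lemma 3(b) applies at every step, and $J_n\ge0$. ∎

### 4.3 Building Hard Instances

Multiplying either distribution by a positive constant changes neither the offers nor any ratio of GFTs. We therefore work with unnormalized finite measures.

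Call an instance *strict* if:

- both supports are finite;
- the lowest seller type is below all buyer types, and the highest buyer type is above all seller types;
- every type has a unique optimal offer.

In a strict instance, every type earns a positive profit, and its offer is a type of the other trader. Let $a$ be the mass of the lowest seller type times its optimal profit. Let $a'$ be the same quantity for the highest buyer type.

A *gadget* is a pair $(\mu,\nu)$ of finitely supported measures. Here $\mu$ is a probability measure on $[0,1)$ with $m=\mu(\{0\})>0$, and $\nu$ is a measure on $(0,1]$. We require
$$(1-z)\,\mu([0,z])\le m,\qquad z\,\nu([z,1])\le1\qquad(0\le z\le1).\tag{6}$$
Its *realized gains* and *lost gains* are
$$\beta=m\int b\,d\nu(b),\qquad \ell=\iint_{s>0}(b-s)^+\,d\mu(s)\,d\nu(b).$$

**Lemma 4.** *Given a strict instance and a gadget, there are strict instances with $|\operatorname{supp}\mu|-1$ more seller types and $|\operatorname{supp}\nu|$ more buyer types whose values of $(\mathrm{FB},\mathrm{SO},\mathrm{BO},a,a')$ are arbitrarily close to*
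$$\big(\mathrm{FB}+a(\beta+\ell),\ \mathrm{SO},\ \mathrm{BO}+a\beta,\ ma,\ a'\big).$$

*Proof.* Translate the instance so that the lowest seller type is $0$. Let it have mass $f$ and optimal profit $R$, so that $a=fR$.

First multiply every point of $\operatorname{supp}\nu$ by $1-\eta$, for a small fixed $\eta>0$. This changes $\beta$ and $\ell$ by $O(\eta)$. Now $\nu$ is supported in $(0,1)$, and $z\nu([z,1])\le1-\eta$.

Let $\mu_\varepsilon$ and $\nu_\varepsilon$ be the images of $\mu$ and $\nu$ under $z\mapsto\varepsilon z$. Replace the seller's atom at $0$ by $f\mu_\varepsilon$, and add $(R/\varepsilon)\nu_\varepsilon$ to the buyer's measure. Call these types *new* and all others *old*. For small $\varepsilon$, every old type exceeds $\varepsilon$, and the optimal offers are as follows.

- **Old sellers** face the same demand as before above their cost, and keep their offers.
- **New sellers** earn at most $(1-\eta)R+O(\varepsilon)$ by offering a new buyer type. By offering an old buyer type, they earn what type $0$ used to earn there, up to $O(\varepsilon)$. Their unique optimal offer is therefore the former offer of type $0$.
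- **An old buyer** $b$ earns $f\mu([0,z])\,b+O(\varepsilon)$ by offering the new type $\varepsilon z$. The largest new type is strictly best among these, and its profit tends to that of the former offer $0$. Profits from old types are unchanged. The buyer's unique optimal offer is thus the former one, with $0$ replaced by the largest new seller type.
- **A new buyer** $\varepsilon b$ can profit only by offering a new seller type $\varepsilon z$, which earns $\varepsilon f\mu([0,z])(b-z)$. If $z>0$, then $\mu([0,z])>m$. Since $b<1$, (6) gives
$$\mu([0,z])(b-z)\le m-(1-b)\mu([0,z])<mb.$$
The unique optimal offer is therefore $0$.

Hence the new instance is strict. As $\varepsilon\to0$, the contributions of old buyers to $\mathrm{FB}$, $\mathrm{SO}$ and $\mathrm{BO}$ tend to their former values. New buyers contribute $a(\beta+\ell)$ to $\mathrm{FB}$, nothing to $\mathrm{SO}$, and $a\beta$ to $\mathrm{BO}$. The last two coordinates tend to $ma$ and $a'$. Choosing $\eta$ small, and then $\varepsilon$ small, proves the lemma. ∎

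We call this *inserting the gadget at the low end*. By reflection, a gadget can also be inserted at the *high end*. This exchanges buyers with sellers, $\mathrm{SO}$ with $\mathrm{BO}$, and $a$ with $a'$.

Start from a unit mass of sellers at $0$ and a unit mass of buyers at $1$, where all five quantities equal $1$. Insert gadgets with parameters $(m_i,\beta_i,\ell_i)$ at the low end, in the order $i=1,2,\dots$, and put
$$B=\sum_im_1\cdots m_{i-1}\beta_i,\qquad \Lambda=\sum_im_1\cdots m_{i-1}\ell_i.$$
Define $B'$ and $\Lambda'$ in the same way for a second finite list inserted at the high end. The update in Lemma 4 is continuous, so there are strict instances approaching
$$\mathrm{BO}=1+B,\qquad\mathrm{SO}=1+B',\qquad\mathrm{FB}=1+B+B'+\Lambda+\Lambda'.\tag{7}$$
Their ratios approach
$$\rho=2+\frac{2(\Lambda+\Lambda'-1)}{2+B+B'}.\tag{8}$$
Here $\Lambda+\Lambda'$ is the surplus that neither sub-mechanism realizes, and $1$ is the surplus that both realize.

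### 4.4 Two Gadgets

Fix an integer $r\ge1$ and $t\in(0,1)$, and let $y=t^r$.

**Gadget $P(r,t)$, for the low end.** Let $\mu=(1-y)\delta_0+y\delta_y$. Let $\nu$ be supported on $\{t^j:0\le j<r\}$, with $\nu([t^j,1])=t^{-j}$. Condition (6) holds. The tail of $\nu$ has integral $t$ over $[0,y]$ and integral $r(1-t)$ over $[y,1]$. Hence
$$m=1-y,\qquad\beta=(1-y)\big(t+r(1-t)\big),\qquad\ell=y\,r(1-t).$$

**Gadget $Q(r,t)$, for the high end.** Let $\mu$ be supported on $\{1-t^j:0\le j\le r\}$, with $\mu([0,1-t^j])=t^{r-j}$, and let $\nu=\delta_1$. Again (6) holds. Each of the $r$ positive points of $\mu$ contributes $y(1-t)$ to $\ell$. Hence
$$m=\beta=y,\qquad\ell=y\,r(1-t).$$

At its designated end, each gadget adds **one seller type and $r$ buyer types**. If $r\to\infty$ with $y$ fixed, then $t\to1$ and $r(1-t)\to\ln(1/y)$. We write $P_\infty(y)$ and $Q_\infty(y)$ for the limiting parameters. They can be approached without adding further seller types.

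## 5 Results

### 5.1 Main Result

**Theorem 5.** *In bilateral trade with independent finite-mean types, $\gamma_k=c_k$ for $2\le k\le5$. For every $k\ge2$, we have $c_k\le\gamma_k\le\hat c_k$. In particular, $\gamma_k=\ln k-1+O(k^{-1/2})$.*

*Proof.* For the upper bounds, apply Proposition 1 with $G_i(z)=\Pr[b\ge z]$ for all $i$. Then $W=\mathrm{FB}$. The quantity $\Pi_S$ is the seller's expected profit, so $\Pi_S\le\mathrm{SO}$.

A buyer with $b>\psi_1$ can offer $s_j$, where $j$ is the last index with $\psi_j<b$. Point $j$ lies on the hull, so this offer earns
$$F_j(b-s_j)=\sum_{i\le j}f_i(b-\psi_i)=\sum_if_i(b-\psi_i)^+.$$
For $b\le\psi_1$, the last sum is $0$. Taking expectations gives $\Pi_B\le\mathrm{BO}$, and the upper bounds follow.

For the lower bound, let $y_j=e^{-1-v_j}$. Insert $P_\infty(y_{k-3}),\dots,P_\infty(y_0)$ at the low end, in that order (none if $k=2$). Since
$$y_j\ln(1/y_j)+(1-y_j)v_j=v_j+y_j=v_{j+1},$$
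induction gives $\Lambda=v_{k-2}$. With $c=c_k$, insert $Q_\infty(e^{-c})$ at the high end. The seller now has $k$ types, and (3) and (7) give, in the limit,
$$\mathrm{FB}-\mathrm{BO}=v_{k-2}+e^{-c}+ce^{-c}=c(1+e^{-c})=c\,\mathrm{SO}.$$

Finally, $w_j=e^{1+v_j}$ satisfies $w_{j+1}=w_je^{1/w_j}$. Thus $w_j+1\le w_{j+1}\le w_j+1+1/w_j$, which gives $w_j=j+O(\ln j)$. It follows that $v_j=\ln j-1+O((\ln j)/j)$. The asymptotic formula now follows from $v_{k-2}\le c_k\le\gamma_k\le\hat c_k$. ∎

For $k=1$, buyer-offering is efficient, so $\gamma_1=0$.

**Theorem 6.** *In bilateral trade with independent finite-mean types,*
$$\rho_1=\rho_2=\rho_3=\rho_4=2,\qquad 2.056<\rho_5<2.218,\qquad\rho_6>2.107.$$

*Proof.* Since $\gamma_4<1$, a seller with at most four types gives $\mathrm{FB}\le\mathrm{SO}+\mathrm{BO}$. So $\rho_4\le2$.

For $\rho_1\ge2$, we use the standard equal-revenue example (see [BDK21]). Let $s=1/2$, and let $b\in\{1,\dots,H\}$ have $\Pr[b\ge j]=1/j$. The seller's unique optimal offer is $H$, so $\mathrm{SO}<1$. Meanwhile $\mathrm{FB}=\mathrm{BO}\to\infty$ as $H\to\infty$.

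Suppose that the seller has at most five types. The buyer can always offer $s_i$ when $b>s_i$, so
$$\mathrm{BO}\ge\max_if_i\,\mathbb E[(b-s_i)^+]\ge\mathrm{FB}/5.$$
Since $c_5>1$, Theorem 5 gives
$$c_5(\mathrm{SO}+\mathrm{BO})\ge\mathrm{FB}+(c_5-1)\mathrm{BO}\ge\frac{c_5+4}5\,\mathrm{FB}.$$
Hence $\rho_5\le10c_5/(c_5+4)<2.218$. The lower bounds on $\rho_5$ and $\rho_6$ are the last two rows of Table 1. ∎

### 5.2 Constructed Distributions

Table 1 evaluates (8) for five lists of gadgets. In each row, strict instances with the stated numbers of types approach the stated ratio. Gadgets are listed in order of insertion, and decimals are truncated.

| Seller types | Buyer types | Low end | High end | $\Lambda+\Lambda'$ | $B+B'$ | $\rho$ |
|---|---|---|---|---|---|---|
| 5 | 14 | $P(4,\frac34),P(3,\frac34)$ | $Q(3,\frac56),Q(3,\frac34)$ | 1.00515 | 2.61193 | 2.00223 |
| 7 | 8 | $P(2,\frac12),P(1,\frac13),P(1,\frac12)$ | $Q(1,\frac23)$ twice, $Q(1,\frac12)$ | 1.02314 | 3.20833 | 2.00888 |
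| 8 | 15 | $P(2,\frac12)$ twice, $P(2,\frac23)$ twice | $Q(2,\frac34)$ three times | 1.22520 | 3.67378 | **2.07938** |
| 5 | many | $P_\infty(\frac13)$ twice | $Q_\infty(\frac12),Q_\infty(\frac13)$ | 1.14001 | 2.99845 | 2.05602 |
| 6 | many | $P_\infty(\frac13)$ three times | $Q_\infty(\frac12),Q_\infty(\frac13)$ | 1.30277 | 3.62026 | **2.10774** |

*Table 1: Hard instances with few types. Bold ratios exceed the $2.0749$ of [CGLM26].*

For example, the second row has
$$\Lambda=\tfrac14+\tfrac16+\tfrac18,\qquad\Lambda'=\tfrac29+\tfrac4{27}+\tfrac19,\qquad B=\tfrac{15}8,\qquad B'=\tfrac43,$$
and its limiting ratio is exactly $2+\frac2{225}$.

### 5.3 Extension to Matching Markets

**Theorem 7.** *Consider a downward-closed matching market with independent, nonnegative, finite-mean types.*

*(a) If every edge has an endpoint with at most four types, then the Generalized Random Offerer obtains at least half of the first-best GFT.*

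*(b) If every seller has at most $k$ types, where $k\ge2$, then $\mathrm{FB}\le\mathrm{BO}+\hat c_k\,\mathrm{SO}$. If $k\le5$, then $\mathrm{FB}\le\mathrm{BO}+c_k\,\mathrm{SO}$.*

By Theorem 6, neither the number four nor the fraction one half in (a) can be increased.

*Proof.* Fix an edge $g$ whose seller has types $s_1<\dots<s_n$ with $n\le k$. Condition on the types of all agents other than its two endpoints. Let $A_i$ be the set of buyer values for which $g\in M^*$ when the seller has cost $s_i$.

Suppose that $g\in M^*$, and raise its buyer's value or lower its seller's cost by $\Delta$. The weight of $M^*$ rises by $\Delta$, and no other weight rises by more. So $M^*$ is still selected. Thus each $A_i$ is upward closed, and $A_1\supseteq\dots\supseteq A_n$. Downward closure also gives $b\ge s_i$ on $A_i$.

Apply Proposition 1 with $G_i(z)=\Pr[b\in A_i,\ b\ge z]$. Then
$$W=\mathbb E[(b-s)\mathbf 1\{g\in M^*\}],\qquad\Pi_B=\mathbb E[(b-\bar\psi(s))^+\mathbf 1\{g\in M^*\}].$$
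By (2) with $I=A_i\cap[p,\infty)$,
$$(p-s_i)G_i(p)\le\mathbb E[(\bar\varphi(b)-s_i)\mathbf 1\{b\in I\}]\le\mathbb E[(\bar\varphi(b)-s_i)^+\mathbf 1\{b\in A_i\}].$$
This bounds $R_i$. For $c$ as in Proposition 1, removing the conditioning gives
$$\mathbb E[(b-s)\mathbf 1\{g\in M^*\}]\le\mathbb E\Big[\big((b-\bar\psi(s))^++c\,(\bar\varphi(b)-s)^+\big)\mathbf 1\{g\in M^*\}\Big].\tag{9}$$

Now sum (9) over the edges. The edges of $M^*$ with $\bar\varphi(b)>s$ form a feasible matching. Hence $\sum_{M^*}(\bar\varphi(b)-s)^+$ is at most the virtual surplus of generalized seller-offering. This in turn is at most its GFT, because $\bar\varphi(b)\le b$. Likewise, $\sum_{M^*}(b-\bar\psi(s))^+$ is at most the GFT of generalized buyer-offering. This proves (b).

For (a), since $c_4<1$, inequality (9) holds with $c=1$ whenever the seller of $g$ has at most four types. With $c=1$ it is symmetric under reflection. The reflected argument, using the second inequality in (2), therefore proves it whenever the buyer of $g$ has at most four types. Summing over the edges gives $\mathrm{FB}\le\mathrm{SO}+\mathrm{BO}$. ∎

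## 6 Conclusion

With independent finite-mean types, the Random Offerer can lose more than half of the first-best GFT only if both traders have at least **five** types, and five on one side are enough. The same threshold governs downward-closed matching markets. Neither a large support nor a finely shaped distribution is needed to pass $2.0749$, since 23 types on well-separated scales do so.

We have not determined $\rho_k$ exactly for any $k\ge5$. We also do not know whether the support sizes $(5,14)$ and $(7,8)$ are minimal among counterexamples to the factor $2$. Deciding this would require an upper bound that counts the types of both traders at once.

## References

- [BCWZ17] J. Brüstle, Y. Cai, F. Wu, M. Zhao. Approximating gains from trade in two-sided markets via simple mechanisms. EC 2017.
- [BDK21] M. Babaioff, S. Dobzinski, R. Kupfer. A note on the gains from trade of the random-offerer mechanism. arXiv:2111.07790.
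- [BLWZ26] X. Bei, B. Li, W. Wu, S. Zhou. Second-best gains from trade in matching markets. arXiv:2609.18724.
- [BRTW26] M. Babaioff, A. Rubinstein, X. Tan, K. Wang. Approximating gains-from-trade in matching markets. 2026.
- [BWZ26] X. Bei, W. Wu, S. Zhou. The power of simple mechanisms: a tight $e$-approximation for gains from trade in matching markets. arXiv:2609.37997.
- [CGLM26] Y. Cai, V. Gupta, Z. Li, A. Mehta. A new lower bound for the random offerer mechanism in bilateral trade using AI-guided evolutionary search. arXiv:2603.08679.
- [CGMZ21] Y. Cai, K. Goldner, S. Ma, M. Zhao. On multi-dimensional gains from trade maximization. SODA 2021.
- [DMSW22] Y. Deng, J. Mao, B. Sivan, K. Wang. Approximately efficient bilateral trade. STOC 2022.
- [Fei22] Y. Fei. Improved approximation to first-best gains-from-trade. WINE 2022.
- [Jo26] S. Jo. Tighter bounds for the random-offerer mechanism in bilateral trade. arXiv:2607.13959.
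- [LQRW26] Z. Liu, Y. Qin, Z. Ren, Z. Wang. Second-best bilateral trade is 1/2 efficient. arXiv:2606.03849.
- [LQW26] Z. Liu, Y. Qin, Z. Wang. From bilateral trade to matching markets: sharp gains from trade. arXiv:2609.30702.
- [MS83] R. Myerson, M. Satterthwaite. Efficient mechanisms for bilateral trading. *Journal of Economic Theory* 29(2), 1983.
- [Mye81] R. Myerson. Optimal auction design. *Mathematics of Operations Research* 6(1), 1981.
- [SC26] H. Shang, J. Chen. An improved upper bound for the random-offerer mechanism in bilateral trade via recursive hard instances. arXiv:2610.06547.

## Appendix A: Evaluation of Condition (4)

To six decimal places,
$$v_1=0.367879,\qquad v_2=0.622526,\qquad v_3=0.819925,$$
$$c_2=0.567143,\qquad c_3=0.811895,\qquad c_4=0.992992,\qquad c_5=1.139806.$$
With $D=c_k-v_{i-1}$ and $D'=c_k-v_i$, the two expressions in (4) are $\ln D+v_i$ and $\ln D+Dv_i/(2D')$. No check is needed for $k=2$. The remaining cases are all positive.

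| $k$ | $i$ | $D$ | $D'$ | $\ln D+v_i$ | $\ln D+Dv_i/(2D')$ |
|---|---|---|---|---|---|
| 3 | 1 | 0.81190 | 0.44402 | $>0.159$ | $>0.127$ |
| 4 | 1 | 0.99299 | 0.62511 | $>0.360$ | $>0.285$ |
| 4 | 2 | 0.62511 | 0.37047 | $>0.152$ | $>0.055$ |
| 5 | 1 | 1.13981 | 0.77193 | $>0.498$ | $>0.402$ |
| 5 | 2 | 0.77193 | 0.51728 | $>0.363$ | $>0.205$ |
| 5 | 3 | 0.51728 | 0.31988 | $>0.160$ | $>0.003$ |
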